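\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate,1]{nosep,label=(\alph*),font=\normalfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}

\title{Classical simulation of quantum matrix-vector\\ and evaluation queries at arbitrary accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

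\begin{document}
\maketitle

\begin{abstract}
We determine what a quantum algorithm can compute to arbitrary accuracy with a fixed number of evaluations of an unknown real polynomial. As the error tends to zero, $t$ quantum evaluation queries have exactly the power of $t$ classical value-and-gradient queries, once both algorithms receive a coarse hint about the input that does not depend on the target error. In particular, a quantum matrix-vector query is worth one product with $A$ and one simultaneous product with $A\T$. We deduce, without any hint, that no rational function of a real matrix has a quantum speedup of more than a factor of $4$ in this regime. We also find exact quantum query complexities: $n$ for the determinant or an entry of the inverse of an $n\times n$ matrix, and $\lceil kn/(k+1)\rceil$ for the first $k$ coefficients of its characteristic polynomial. Finally, we give a decision problem that needs $n/2$ queries although the determinantal witness method cannot rule out a single query.
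\end{abstract}

\section{Introduction}

Many algorithms in numerical linear algebra and optimization see their input only through matrix-vector products or function values. A quantum computer can make such queries in superposition. For an unknown $A\in\R^{n\times n}$, the quantum matrix-vector query is
\begin{equation}\label{eq:mv}
 \ket{x,y}\mapsto e^{2\pi i\,y\T Ax}\ket{x,y},
\end{equation}
where $x,y$ are stored to whatever precision the algorithm likes. Real-valued queries can be much stronger than their classical counterparts: Jordan's algorithm extracts the whole gradient of a smooth function from one of them \cite{Jor05}.

Childs, Hung, and Li \cite{CHL21} proved linear lower bounds for several matrix-vector problems over finite fields. Childs \cite{Chi26} recently treated real matrices, focusing on the dependence on $n$ for algorithms that reach arbitrary accuracy. His determinantal witness method rests on the fact that the acceptance probability of a $t$-query algorithm has Fourier support on matrices of rank at most $2t$. It gives $\Omega(n/\log n)$ bounds for the trace, the magnitude of the determinant, and an entry of the inverse, and a bound of $n/2$ for the sign of the determinant. Augustino et al.\ \cite{Aug26} independently found the same principle and the same $n/2$ bound. Both papers derive nearly optimal lower bounds for convex optimization.

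Each of these bounds needs a witness suited to the problem, and no witness can go beyond $n/2$, since no matrix has rank above $n$. Yet the conclusion is always that quantum queries hardly help. We ask whether this has a common cause. \emph{Is there any function of a real matrix that a quantum algorithm can compute to arbitrary accuracy with far fewer queries than a classical one?} For Boolean inputs, classical simulations with polynomial overhead are known for total functions \cite{BBCMW01} and on most inputs \cite{AA14,BDST26}. Those results do not address a query that returns unboundedly many bits.

\paragraph{Results.}

We show that gradient estimation accounts for everything a quantum algorithm gains in the limit of high accuracy. Consider any finite-dimensional linear family of polynomials and any Borel function of the coefficients. Suppose that for every $\epsilon>0$, a $t$-query quantum algorithm estimates this function within $\epsilon$ with probability $q$, for an input drawn uniformly from a cube. Then for every $\delta>0$ there is an $r>0$ with the following property. Given the input to within $r$, a classical algorithm with $t$ value-and-gradient queries reaches \emph{every} accuracy $\epsilon$ with probability at least $q-\delta$ (Theorem~\ref{thm:main}). The simulation has no query overhead, and the quantum algorithm may be adaptive and fully coherent. Jordan's algorithm gives the converse.

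The gradient of $y\T Ax$ consists of the two vectors $Ax$ and $A\T y$. We call a request for both a \emph{paired query}. For matrices, the simulation has the following consequences, none of which involves a hint.
\begin{itemize}
\item If $t$ quantum queries compute a rational function of $A$ to arbitrary accuracy, then a deterministic algorithm computes it exactly on generic inputs with $2t$ paired queries, that is, $4t$ ordinary products (Theorem~\ref{thm:rational}). This holds even if the quantum algorithms work only on one small cube, with any fixed positive probability.
\item The determinant and the entry $(A^{-1})_{11}$ each take exactly $n$ quantum queries, so reading the whole matrix is optimal. The first $k$ coefficients of the characteristic polynomial take exactly $\lceil kn/(k+1)\rceil$. For example, $\tr A$ takes $\lceil n/2\rceil$ and $(\tr A,\tr A^2)$ takes $\lceil 2n/3\rceil$. With one query fewer, the success probability tends to zero with $\epsilon$ (Theorems~\ref{thm:char} and~\ref{thm:inv}).
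\item The witness method can miss a linear lower bound entirely. There is a decision problem about regularized least squares that needs $n/2$ queries but is approximated by a bounded function with Fourier support on matrices of rank $2$ (Theorem~\ref{thm:sep}). Thus approximate Fourier rank, a measure suggested in \cite{Aug26}, can be $2$ while the query complexity is $\Omega(n)$. See \cite{AB23} for the analogous question about polynomial degree.
\end{itemize}
We also determine the exact complexity of interpolating a real multivariate polynomial, a problem studied in \cite{CCH18} (Corollary~\ref{cor:learn}).

Our estimation bounds concern the limit $\epsilon\to0$ with the dimension and the number of queries fixed. We do not estimate how small $\epsilon$ must be, so they do not subsume the bounds of \cite{Chi26,Aug26} at inverse polynomial accuracy. They also leave room for speedups whose query count grows as $\epsilon$ shrinks.

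\paragraph{Technical approach.}

Consider the matrix case. As in the adversary and compressed oracle methods \cite{Amb02,Zha19}, we put the input in superposition. The query \eqref{eq:mv} then shifts the Fourier variable dual to $A$, which we call the momentum, by $yx\T$. A joint measurement of the input at resolution $1/s$ and the momentum at resolution $s$ has a nonnegative outcome density, a version of the Husimi function \cite{Hus40}. This density evolves exactly like that of a classical random walk in which $A$ stays fixed and the momentum takes rank-one steps $y_jx_j\T$.

The transition probabilities of the walk depend on all of $A$, so this is not yet a query algorithm. However, near $\sum_j y_jx_j\T$, the low-rank matrices typically look like a translate of the span of all matrices $y_jv\T$ and $vx_j\T$. A function whose Fourier support lies close to an affine space varies slowly, up to a phase, in the orthogonal directions. Thus we need high precision only for the component of $A$ in this span, which is what the paired queries $(x_j,y_j)$ reveal. The coarse hint supplies the rest.

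The difficulty is that an algorithm can partly undo earlier queries. This puts its momentum near singular points, at scales of its own choosing. We handle this with a form of Sard's theorem for distributions that escape to infinity (Lemma~\ref{lem:flat}), which works for every polynomial family.

\paragraph{Open problems.}

It would be interesting to know whether $\mathrm{poly}(n)$ bits of accuracy already force $n$ queries for the determinant, and whether its sign alone takes $n$ queries. We do not know whether the factor $4$ for rational functions is optimal. Our simulation also uses the linear structure of the input space, so curved promises, such as orthogonality of $A$, remain open.

\section{Query model}\label{sec:model}

Fix a polynomial map $\varphi\colon\R^m\to\R^N$. An input $a\in\R^N$ specifies the polynomial $F_a(w)=\ip{a}{\varphi(w)}$. A quantum evaluation query with label $u=(w,\lambda)\in\R^{m+1}$ applies the phase $e^{2\pi i\lambda F_a(w)}$. Writing $\kappa(u)=\lambda\varphi(w)$, the oracle is
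\[
 O_a=\sum_u e^{2\pi i\ip{a}{\kappa(u)}}\,\Pi_u .
\]
Here $u$ ranges over a finite set chosen by the algorithm, and $\{\Pi_u\}$ is a projective measurement on a finite-dimensional Hilbert space. A $t$-query algorithm starts in a fixed state $\psi_0$ and forms $\psi_{j+1}(a)=V_{j+1}O_a\psi_j(a)$ with fixed unitaries $V_j$. It obtains its output $z$ by a projective measurement of $\psi_t(a)$. Controlled and inverse queries are included, by replacing $\lambda$ with $0$ or $-\lambda$.

Taking $F_A(x,y)=y\T Ax$ and absorbing $\lambda$ into $y$ gives \eqref{eq:mv}. The model includes that of \cite{Chi26} at every discretization level. Conversely, on a bounded set of inputs, rounding the labels to a fine dyadic grid changes the final state arbitrarily little.

A classical \emph{first-order query} at $w$ returns $F_a(w)$ and $\nabla F_a(w)$ exactly. Classical algorithms are adaptive and randomized, with Borel rules for choosing queries and outputs. Define
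\[
 \Phi_j(u_1,\dots,u_j)=\kappa(u_1)+\dots+\kappa(u_j),\qquad \Phi_0=0.
\]
If $u_l=(w_l,\lambda_l)$, then first-order queries at $w_1,\dots,w_j$ determine the orthogonal projection of $a$ onto $\im D\Phi_j(u_1,\dots,u_j)$. When every $\lambda_l\ne0$, they reveal nothing else.

All cubes below are closed and have nonempty interior.

\begin{definition}
For a cube $\Omega\subset\R^N$ and a Borel function $f\colon\Omega\to\R^\ell$, let
\[
 q_t(f,\Omega)=\inf_{\epsilon>0}\ \sup\ \Pr\bigl[\|z-f(a)\|\le\epsilon\bigr],
\]
where $a$ is uniform in $\Omega$ and the supremum is over $t$-query quantum algorithms. Define $c_t(f,\Omega)$ in the same way for classical algorithms making $t$ first-order queries.

Let $q_t^*(f,\Omega)$ and $c_t^*(f,\Omega)$ be the limits, as $h\to\infty$, of the averages of $q_t$ and $c_t$ over the $2^{hN}$ congruent subcubes of $\Omega$.
\end{definition}

The starred quantities describe algorithms that are told which subcube contains the input. The averages are nondecreasing in $h$, because this hint can be ignored. The order of limits matters: $\epsilon$ tends to zero while the hint is fixed.

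We say that $f$ has \emph{complexity exactly $t$} if two things hold on every cube $\Omega$ in its domain. First, $t$ quantum queries achieve any positive error and any positive failure probability on every input. Second, $q_{t-1}(f,\Omega)=0$.

Our upper bounds come from Jordan's algorithm.

\begin{lemma}\label{lem:jordan}
We have $c_t(f,\Omega)\le q_t(f,\Omega)$. Moreover, suppose a deterministic $t$-query algorithm computes $f$ exactly on $\Omega$, with queries and output that are continuous in $a$. Then $t$ quantum queries achieve any positive error and failure probability on every $a\in\Omega$.
\end{lemma}

\begin{proof}
Let $G(u)=\ip{a}{\kappa(u)}$ and $u_0=(w,1)$, so that $\nabla G(u_0)=(\nabla F_a(w),F_a(w))$. By rescaling $\lambda$, one query multiplies $\ket v$ by $e^{2\pi iLG(u_0+v/L)}$. Up to a global phase, this tends to $e^{2\pi i\ip{\nabla G(u_0)}{v}}$ as $L\to\infty$, uniformly for bounded $a,w,v$. Phase estimation on a sufficiently fine and wide grid of vectors $v$ therefore answers a first-order query with any desired accuracy and confidence \cite{Jor05}.

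Given a classical algorithm, fix its randomness without lowering its success probability. By Lusin's theorem, its queries and output are continuous in $a$ on a compact set $C\subseteq\Omega$ of nearly full measure. The map from $a\in C$ to the first $j$ responses is a quotient map onto its compact image, so the next decision is a continuous function on that image. Extend these rules continuously by Tietze's theorem. As the errors in the responses tend to zero, the output now converges to the original output, uniformly on $C$. This proves the first claim. For the second, take $C=\Omega$.
\end{proof}

We use the following standard facts about semialgebraic sets \cite{BCR98,vdD98}.
\begin{itemize}[nosep]
\item Sets defined by first-order formulas over the ordered field $\R$ are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic choice function.
\item Semialgebraic sets and maps admit finite $C^1$ cylindrical cell decompositions. In particular, a semialgebraic set of positive measure has nonempty interior.
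\item For nonempty $Z$, we have $\dim(\overline Z\setminus Z)<\dim Z$. Semialgebraic maps do not increase dimension, and taking the real or complex Zariski closure preserves it.
\end{itemize}

\section{The phase-space simulation}

This section proves the converse of Lemma~\ref{lem:jordan} for algorithms with a hint. Section~\ref{sec:walk} constructs the random walk. Section~\ref{sec:follow} shows that a classical algorithm can follow it under a flatness condition, which Section~\ref{sec:flat} establishes. Section~\ref{sec:main} combines these steps.

\subsection{A random walk in momentum}\label{sec:walk}

Fix a $t$-query quantum algorithm. Let $\chi=\mathbf 1_\Omega/\sqrt{\operatorname{vol}\Omega}$ and $\Psi_j(b)=\chi(b)\psi_j(b)$, a vector-valued function of unit $L^2$ norm. With $\hat\Psi(\xi)=\int\Psi(b)e^{-2\pi i\ip b\xi}\,db$, the \emph{momentum distribution} after $j$ queries is
\[
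 \mu_j(S)=\int_S\|\hat\Psi_j(\xi)\|^2\,d\xi .
\]

Fix a real Schwartz function $g_1$ of unit $L^2$ norm with $\hat g_1$ supported in the unit ball. For a scale $s>0$, let $g(a)=s^{N/2}g_1(sa)$ and define
\[
 W\Psi(a,p)=\int\Psi(b)\,g(a-b)\,e^{-2\pi i\ip bp}\,db .
\]
For fixed $p$, the Fourier transform of $W\Psi(\cdot,p)$ is $\hat\Psi(\xi+p)\hat g(\xi)$. For fixed $a$, Plancherel's theorem gives
\begin{equation}\label{eq:marginal}
 \int\|W\Psi(a,p)\|^2\,dp=\int\|\Psi(b)\|^2g(a-b)^2\,db .
\end{equation}
In particular, $W$ is an isometry.

The \emph{ideal walk} begins by drawing $(a,p_0)$ with density $\|W\Psi_0\|^2$. For $j=0,\dots,t-1$, it draws $u_{j+1}$ by measuring $\{\Pi_u\}$ on the normalization of $W\Psi_j(a,p_j)$, and sets $p_{j+1}=p_j+\kappa(u_{j+1})$. It ends by drawing $z$ from the output measurement on the normalization of $W\Psi_t(a,p_t)$. As in a hidden-variable theory \cite{Aar05}, this process has the right distribution at each single time.

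\begin{lemma}\label{lem:walk}\leavevmode
\begin{enumerate}
\item The pair $(a,p_j)$ has density $\|W\Psi_j\|^2$.
\item The pair $(a,z)$ is distributed as $(b+\zeta,z')$, where $b$ is uniform in $\Omega$, $z'$ is the quantum algorithm's output on $b$, and $\zeta$ is independent with density $g^2$.
\item The density of $(a,p_0)$ is within total variation distance $\theta(s)$ of $\chi(a)^2|\hat g(p)|^2$, where $\theta$ does not depend on the algorithm and $\theta(s)\to0$ as $s\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definitions give $W\Psi_{j+1}(a,p)=V_{j+1}\sum_u\Pi_uW\Psi_j(a,p-\kappa(u))$. The summands are orthogonal, so
\[
 \|W\Psi_{j+1}(a,p)\|^2=\sum_u\|\Pi_uW\Psi_j(a,p-\kappa(u))\|^2 .
\]
This is the update rule for the density of the walk, which proves (a). For (b), apply \eqref{eq:marginal} to the projection of $\Psi_t$ onto each output.

For (c), note that $\|W\Psi_0(a,\cdot)\|$ is the modulus of the Fourier transform of $\chi(\cdot)g(a-\cdot)$. Replacing $\chi(\cdot)$ by the constant $\chi(a)$ turns this modulus into $\chi(a)|\hat g(\cdot)|$. The squared $L^2$ distance between the two is at most $\iint|\chi(b)-\chi(a)|^2g(a-b)^2\,da\,db$, which tends to zero.
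\end{proof}

\subsection{Following the walk with classical queries}\label{sec:follow}

We first bound how much a function can vary in directions along which its Fourier support is narrow. The bound is uniform over these directions, because the direction we need will depend on the history of the walk.

\begin{lemma}\label{lem:slow}
Let $H$ be a continuous vector-valued $L^2$ function on $\R^N$ whose Fourier transform vanishes outside a bounded set $\Sigma$. Define
\[
 H^\sharp(a)=\sup_v\min_{|\omega|=1}\|H(a)-\omega H(a+v)\|,
\]
where $v$ ranges over vectors with $|\ip v{\xi-\xi'}|\le\tau$ for all $\xi,\xi'\in\Sigma$. Then $\|H^\sharp\|_2\le(e^{2\pi N\tau}-1)\|H\|_2$.
\end{lemma}

\begin{proof}
We may assume that $\Sigma$ is compact and contains a point $\xi_0$. From $\Sigma-\xi_0$, choose a basis $\eta_1,\dots,\eta_d$ of its span that has maximal volume. By Cramer's rule, every $\xi\in\Sigma$ satisfies $\xi-\xi_0=\sum_lc_l(\xi)\eta_l$ with $|c_l(\xi)|\le1$. For a multi-index $\alpha$, define $H_\alpha$ by $\hat H_\alpha=\hat H\prod_lc_l^{\alpha_l}$, so that $\|H_\alpha\|_2\le\|H\|_2$. Expanding the exponential in the Fourier inversion formula gives
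\[
 e^{-2\pi i\ip v{\xi_0}}H(a+v)=\sum_\alpha H_\alpha(a)\prod_l\frac{(2\pi i\ip v{\eta_l})^{\alpha_l}}{\alpha_l!}.
\]
Hence $H^\sharp(a)\le\sum_{\alpha\ne0}(2\pi\tau)^{|\alpha|}\|H_\alpha(a)\|/\alpha!$. Take $L^2$ norms and use $d\le N$.
\end{proof}

\begin{definition}
A semialgebraic set $S\subseteq\R^N$ is \emph{$(K,s)$-flat} for a polynomial map $\Phi$ into $\R^N$ if, for every $u$ and all $\xi,\xi'\in S$ within distance $s$ of $\Phi(u)$,
\[
 \dist\bigl(\xi-\xi',\,\im D\Phi(u)\bigr)\le K .
\]
\end{definition}

\begin{lemma}\label{lem:sim}
Suppose that $S_j$ is $(K,2s)$-flat for $\Phi_j$, for $j=0,\dots,t$. Divide $\Omega$ into subcubes of diameter at most $r$, and let $a$ be uniform in $\Omega$. Then a classical algorithm that is told the subcube containing $a$ can make $t$ first-order queries and output $z$ so that $(a,z)$ is within total variation distance
\[
 \theta(s)+\sum_{j=0}^t\Bigl(\sqrt{1-\mu_j(S_j)}+e^{2\pi NrK}-1\Bigr)
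\]
of the corresponding pair in the ideal walk.
\end{lemma}

\begin{proof}
Define $\Psi_j'$ by $\hat\Psi_j'=\mathbf 1_{S_j}\hat\Psi_j$, and let $a^\circ$ be the center of the given subcube. The classical algorithm draws $p_0$ with density $|\hat g|^2$. After choosing $u_1,\dots,u_j$ and making the corresponding queries, it knows
\[
 a_j=a^\circ+\operatorname{proj}_{T_j}(a-a^\circ),\qquad T_j=\im D\Phi_j(u_1,\dots,u_j).
\]
It takes the next step of the walk using the known vector $W\Psi_j'(a_j,p_j)$ in place of $W\Psi_j(a,p_j)$. If this vector is zero, it picks an arbitrary outcome.

For fixed $j$, let $H_p=W\Psi_j'(\cdot,p)$. Its Fourier transform vanishes outside $\Sigma_p=\{\xi\in S_j-p:\|\xi\|\le s\}$. Since $p_j=p_0+\Phi_j(u_1,\dots,u_j)$ and $\|p_0\|\le s$, every point of $\Sigma_{p_j}+p_j$ lies in $S_j$ and within $2s$ of $\Phi_j(u_1,\dots,u_j)$. The vector $v=a_j-a$ is orthogonal to $T_j$ and has norm at most $r$. By flatness, $|\ip v{\xi-\xi'}|\le rK$ for all $\xi,\xi'\in\Sigma_{p_j}$. Thus $v$ is admissible in Lemma~\ref{lem:slow} with $\tau=rK$.

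Measuring the normalizations of two vectors $\psi\ne0$ and $\psi'$ gives distributions whose total variation distance is at most the sine of the angle between them. This is at most $\min_{|\omega|=1}\|\psi-\omega\psi'\|/\|\psi\|$, a bound that also covers $\psi'=0$.

Now couple the two walks maximally, one step at a time. Their initial pairs differ with probability at most $\theta(s)$. If they agree through time $j$, their next samples differ with probability at most
\[
 \frac{\|W(\Psi_j-\Psi_j')(a,p_j)\|+H_{p_j}^\sharp(a)}{\|W\Psi_j(a,p_j)\|}.
\]
(The function $H_p^\sharp(a)$ is Lebesgue measurable, since its strict superlevel sets are projections of Borel sets.) The probability that the first disagreement occurs at this step is at most the mean of this expression in the ideal walk. By Lemma~\ref{lem:walk}(a), Cauchy--Schwarz, Lemma~\ref{lem:slow} for each $p$, and the isometry of $W$, this mean is at most
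\[
 \|\Psi_j-\Psi_j'\|_2+(e^{2\pi NrK}-1)\|\Psi_j'\|_2 .
\]
The first term equals $\sqrt{1-\mu_j(S_j)}$, and $\|\Psi_j'\|_2\le1$. Summing over $j$ finishes the proof.
\end{proof}

\subsection{Flat sets}\label{sec:flat}

High accuracy requires large $s$, while a fixed hint requires bounded $K$. We therefore need flat sets with $K$ independent of $s$.

Write $Z^R$ for the open $R$-neighborhood of a set $Z$. Call a set \emph{$d$-thin} if it lies in $Z^R$ for some finite $R$ and some semialgebraic $Z$ of dimension at most $d$. A \emph{$d$-dimensional sheet} is a set $\Gamma=\gamma(U)$, where $U\subseteq\R^d$ is open and $\gamma\colon U\to\R^N$ is a semialgebraic $C^1$ map with bounded derivative such that $\pi\circ\gamma=\mathrm{id}$ for a coordinate projection $\pi$. A $0$-dimensional sheet is a point. A subset of $\R^d$ is \emph{wide} if it contains arbitrarily large balls.

We record two elementary facts. The first is a weak form of Kurdyka's decomposition \cite{Kur92}.

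\begin{lemma}\label{lem:tame}\leavevmode
\begin{enumerate}
\item A semialgebraic set of dimension at most $d$ is a finite union of sheets of dimension at most $d$.
\item If a wide set is partitioned into finitely many semialgebraic pieces, then some piece is wide.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), induction on $d$ lets us discard sets of smaller dimension, so consider a $d$-dimensional semialgebraic $C^1$ manifold. Partition it according to which Pl\"ucker coordinate of the tangent plane is largest in modulus. Take a $C^1$ cell decomposition of each part, with the corresponding $d$ coordinates placed first. The tangent planes of a $d$-dimensional cell project isomorphically onto those coordinates, so the cell is a graph over an open set. Its partial derivatives are ratios of Pl\"ucker coordinates and have modulus at most $1$.

For (b), the boundaries of the pieces lie in the zero set of a nonzero polynomial $P$. Every ball of radius $R$ contains a ball of radius $cR$ with no zero of $P$, where $c>0$ depends only on $d$ and $\deg P$. To see this, rescale to the unit ball and take a point maximizing $|P|$ on the concentric ball of radius $1/2$. By equivalence of norms on polynomials of bounded degree, $\|\nabla P\|$ on the unit ball is at most a constant times this maximum. Finally, a zero-free ball inside the wide set lies in a single piece.
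\end{proof}

Fix a sheet $\Gamma$, a polynomial map $\Phi$, and $L>0$. Call $\xi\in\Gamma$ \emph{bad} if there are $\xi'\in\Gamma$ and $u$ with
\begin{equation}\label{eq:bad}
 \|\xi'-\xi\|\le L,\qquad\|\Phi(u)-\xi\|\le L,\qquad\dist(\xi'-\xi,\im D\Phi(u))>1 .
\end{equation}
The bad points form a semialgebraic set, which is empty if $\Gamma$ is a point.

\begin{lemma}\label{lem:bad}
The bad points of a sheet of dimension $d\ge1$ form a $(d-1)$-thin set.
\end{lemma}

\begin{proof}
Write the bad set as $\gamma(Z)$ with $Z\subseteq U$. We claim that $Z$ is not wide.

Suppose it is. Choose $u=u(x)$ in \eqref{eq:bad} semialgebraically for $\xi=\gamma(x)$, and put $E(x)=\Phi(u(x))-\gamma(x)$, so that $\|E\|\le L$. Let $\eta=1/(2L)$. Outside a subset of $Z$ of smaller dimension, $u$ is $C^1$ on an open set. Partition that set into finitely many semialgebraic pieces such that, on each piece,
\begin{itemize}[nosep]
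\item $D\gamma$ varies by at most $\eta$ in operator norm, and
\item each entry of $DE$ stays in one of $(-\infty,-\eta/N)$, $[-\eta/N,\eta/N]$, or $(\eta/N,\infty)$.
\end{itemize}
By Lemma~\ref{lem:tame}(b), some piece is wide. It contains arbitrarily long segments in every coordinate direction, and $E$ is bounded. Hence every entry of $DE$ stays in the middle interval, so $\|DE\|\le\eta$ on this piece.

Let $x$ be the center of a ball of radius greater than $L$ in this piece. Let $\gamma(x')$ be a point satisfying \eqref{eq:bad} together with $\gamma(x)$ and $u(x)$. Then $\|x'-x\|\le L$, so $\gamma(x')-\gamma(x)$ is within $\eta L$ of
\[
 D\gamma(x)(x'-x)=D\Phi(u(x))\,Du(x)(x'-x)-DE(x)(x'-x).
\]
It is therefore within $2\eta L=1$ of $\im D\Phi(u(x))$. This contradicts \eqref{eq:bad} and proves the claim.

Thus $Z$ contains no open ball of some radius $R$. Let $Z^\circ$ be its interior. The set
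\[
 Z'=\gamma(Z\setminus Z^\circ)\cup\bigl(\overline{\gamma(Z^\circ)}\setminus\gamma(Z^\circ)\bigr)
\]
has dimension less than $d$. From any $x\in Z^\circ$, follow a segment to a nearest point outside $Z^\circ$. This segment has length less than $R$, and $\gamma$ is Lipschitz along it. The limit of $\gamma$ at the endpoint projects outside $Z^\circ$, so it belongs to $Z'$. Hence every bad point is within $R\sup\|D\gamma\|$ of $Z'$.
\end{proof}

The next lemma allows finitely additive measures, so it applies to limits of momentum distributions that escape to infinity.

\begin{lemma}\label{lem:flat}
Let $\mu$ be a finitely additive probability measure on the semialgebraic subsets of $\R^N$, and let $\delta>0$. There is a finite $K$ such that, for every polynomial map $\Phi$ and every $s>0$, some $(K,s)$-flat set $S$ for $\Phi$ has $\mu(S)\ge1-\delta$.
\end{lemma}

\begin{proof}
For $0\le d<N$, let $m_d$ be the supremum of $\mu$ over $d$-thin semialgebraic sets. By Lemma~\ref{lem:tame}(a), there are a finite family $\mathcal F$ of sheets, including $\R^N$ itself, and a radius $R$ such that the sets
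\[
 Y_d=\bigcup_{\Gamma\in\mathcal F,\ \dim\Gamma\le d}\Gamma^R
\]
satisfy $\mu(Y_d)\ge m_d-\delta/(2N)$. Each $\mu(\Gamma^R)$ is bounded and nondecreasing in $R$. After increasing $R$, we may therefore also assume
\begin{equation}\label{eq:shell}
 \mu(\Gamma^{R'}\setminus\Gamma^R)\le\frac{\delta}{2|\mathcal F|}\qquad\text{for all }\Gamma\in\mathcal F\text{ and }R'>R .
\end{equation}
Set $K=2R+1$.

Given $\Phi$ and $s$, define bad points using $L=2s+2R$. For $1\le d\le N$, let $B_d$ be the $R$-neighborhood of the bad points of the $d$-dimensional sheets in $\mathcal F$. By Lemma~\ref{lem:bad}, $B_d\cup Y_{d-1}$ is $(d-1)$-thin, so $\mu(B_d\setminus Y_{d-1})\le\delta/(2N)$. Let $S$ be the complement of
\[
 \bigcup_{d=1}^N(B_d\setminus Y_{d-1})\ \cup\ \bigcup_{\Gamma\in\mathcal F}(\Gamma^{R+2s}\setminus\Gamma^R).
\]
Together with \eqref{eq:shell}, this gives $\mu(S)\ge1-\delta$.

Suppose $\xi,\xi'\in S$ are within $s$ of $\Phi(u)$. Choose $\Gamma\in\mathcal F$ of least dimension $d$ with $\xi\in\Gamma^R$, and choose $\bar\xi\in\Gamma$ with $\|\xi-\bar\xi\|<R$. The point $\bar\xi$ is not bad: either $d=0$, or $\xi\notin Y_{d-1}$ and hence $\xi\notin B_d$. Also $\xi'\in S\cap\Gamma^{R+2s}\subseteq\Gamma^R$, so some $\bar\xi'\in\Gamma$ is within $R$ of $\xi'$. The first two conditions of \eqref{eq:bad} hold for $\bar\xi,\bar\xi',u$, so the third fails. Therefore $\dist(\xi-\xi',\im D\Phi(u))\le2R+1$.
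\end{proof}

\subsection{The simulation theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
For every polynomial map $\varphi$, cube $\Omega$, Borel function $f$, and number of queries $t$,
\[
 q_t(f,\Omega)\le q_t^*(f,\Omega)=c_t^*(f,\Omega).
\]
\end{theorem}

\begin{proof}
It suffices to prove $q_t\le c_t^*$ on every cube. Averaging this over subcubes gives $q_t^*\le c_t^*$, and Lemma~\ref{lem:jordan} gives the reverse inequality.

Let $q=q_t(f,\Omega)$. For each $k\ge1$, choose a $t$-query quantum algorithm that has error at most $1/k$ with probability at least $q-1/k$. Let $\mu_j^{(k)}$ be its momentum distributions. Along a fixed nonprincipal ultrafilter, set $\bar\mu_j(S)=\lim_k\mu_j^{(k)}(S)$. Each $\bar\mu_j$ is a finitely additive probability measure.

Fix $\delta>0$. Let $K$ be the largest of the constants that Lemma~\ref{lem:flat} gives for $\bar\mu_0,\dots,\bar\mu_t$. Choose a subdivision level $h$ whose subcubes have diameter $r$ with $e^{2\pi NrK}-1\le\delta$.

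Now let $\epsilon>0$ be arbitrary. Choose $s$ so large that $\theta(s)\le\delta$ and, in the notation of Lemma~\ref{lem:walk}(b),
\[
 \Pr\bigl[b+\zeta\in\Omega\text{ and }\|f(b+\zeta)-f(b)\|\le\epsilon\bigr]\ge1-\delta .
\]
This is possible because $\zeta\to0$ in probability and translation of a Borel function is continuous in measure. Neither condition involves $k$. Lemma~\ref{lem:flat} supplies $(K,2s)$-flat sets $S_j$ for $\Phi_j$ with $\bar\mu_j(S_j)\ge1-\delta$. Finally, choose $k$ with $1/k\le\min\{\epsilon,\delta\}$ and $\mu_j^{(k)}(S_j)\ge1-2\delta$ for all $j$.

In the ideal walk for the $k$th algorithm, $a\in\Omega$ and $\|z-f(a)\|\le2\epsilon$ with probability at least $q-2\delta$. By Lemma~\ref{lem:sim}, a classical algorithm with a level-$h$ hint achieves the same error with probability at least
\[
 q-3\delta-(t+1)\bigl(\sqrt{2\delta}+\delta\bigr).
\]
Since $h$ was fixed before $\epsilon$, this is a lower bound on the average of $c_t$ at level $h$, and hence on $c_t^*$. Let $\delta\to0$.
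\end{proof}

\begin{corollary}\label{cor:learn}
Suppose the image of $\varphi$ spans $\R^N$, and let $t_0$ be the least $t$ for which $D\Phi_t$ is onto at some point. Then learning $a$ has complexity exactly $t_0$.
\end{corollary}

\begin{proof}
Some $t_0$ fixed first-order queries determine $a$ linearly, so Lemma~\ref{lem:jordan} gives the upper bound. For $t<t_0$, run a deterministic classical algorithm on a standard Gaussian input. Each response reveals an orthogonal projection chosen from the earlier responses. Given all the responses, $a$ is therefore still standard Gaussian along a nonzero subspace, and the probability of error at most $\epsilon$ is $O(\epsilon)$. The uniform density on a cube is at most a constant times the Gaussian density, so $c_t=0$ on every cube. Apply Theorem~\ref{thm:main}.
\end{proof}

For the family of all polynomials of bounded degree, $t_0$ is the generic symmetric rank, denoted $k_{\C}$ by Chen, Childs, and Hung \cite{CCH18}. They give a $2k_{\C}$-query algorithm over $\R$, and their optimality proof concerns finite fields.

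\section{Rational functions of a matrix}\label{sec:rational}

From now on $F_A(x,y)=y\T Ax$, so first-order queries are paired queries. Since $n$ of these determine $A$, we assume $t\le n$. We first turn the simulation into an exact algorithm on an open set, and then continue that algorithm to generic inputs.

By Gram--Schmidt, we may assume that a classical algorithm is \emph{normalized}: the matrices $X_j=(x_1\cdots x_j)$ and $Y_j=(y_1\cdots y_j)$ of its queries have orthonormal columns. Let $\cX_j,\cY_j$ be their column spaces, and let
\[
 \cP_j(B)=(I-Y_jY_j\T)\,B\,(I-X_jX_j\T).
\]
The first $j$ responses carry the same information as $A-\cP_j(A)$. Suppose the algorithm is deterministic and $A$ is standard Gaussian. Given those responses, $\cP_j(A)$ is then distributed as $\cP_j(G)$ for a fresh standard Gaussian matrix $G$. This is the conditioning argument of Corollary~\ref{cor:learn}, familiar from classical lower bounds such as \cite{BHSW20}.

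\begin{theorem}\label{thm:local}
Let $f$ be continuous and semialgebraic on a cube $\Omega\subset\R^{n\times n}$. Then $q_t(f,\Omega)>0$ if and only if a normalized deterministic algorithm with semialgebraic rules and $t$ paired queries computes $f$ exactly on a nonempty open subset of $\Omega$.
\end{theorem}

\begin{proof}
Such an algorithm gives $q_t>0$ by Lemma~\ref{lem:jordan}. Conversely, if $q_t>0$, then Theorem~\ref{thm:main} gives a subcube on which $c_t>0$. Rename it $\Omega$.

A \emph{position} after $j$ queries is a triple $\sigma=(X_j,Y_j,\bar A)$ with $\cP_j(\bar A)=0$. Put $A_\sigma=\bar A+\cP_j(G)$. For $\epsilon\ge0$, define
\[
 v_t(\sigma,\epsilon)=\sup_z\Pr_G\bigl[A_\sigma\in\Omega,\ \|f(A_\sigma)-z\|\le\epsilon\bigr],
 \qquad
 v_j(\sigma,\epsilon)=\sup_{x,y}\E_G\,v_{j+1}(\sigma',\epsilon).
\]
Here $z$ ranges over a closed ball containing $f(\Omega)$, the vectors $x\perp\cX_j$ and $y\perp\cY_j$ have unit length, and $\sigma'$ is the position reached by making the query $(x,y)$ to $A_\sigma$.

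At the initial position, $v_0(\epsilon)$ bounds the probability that a classical algorithm receives a Gaussian input in $\Omega$ and has error at most $\epsilon$. The Gaussian density is bounded below on $\Omega$, so $\inf_{\epsilon>0}v_0(\epsilon)>0$.

Each $v_j$ is jointly upper semicontinuous. Indeed, for fixed $G$, the event defining $v_t$ is closed in $(\sigma,\epsilon,z)$, and $\sigma'$ is continuous in $(\sigma,x,y)$. Expectations of bounded functions preserve upper semicontinuity by Fatou's lemma. So do these suprema, which range over compact sets subject to closed constraints. Hence $v_0(0)>0$.

Call $\sigma$ \emph{winning} if $v_j(\sigma,0)>0$. This means that some move succeeds, or reaches a winning position, for a set of matrices $G$ of positive measure. For semialgebraic sets, positive measure is equivalent to the first-order condition of nonempty interior. Backward induction therefore shows that the winning positions and the corresponding moves form semialgebraic sets. Choose such moves semialgebraically, with any semialgebraic choice at other positions. The resulting algorithm is exactly correct on a semialgebraic subset of $\Omega$ of positive measure, which contains an open set.
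\end{proof}

For a vector $f$ of rational functions of $A$, let $Q(f)$ be the least $t$ such that $q_t(f,\Omega)\ge2/3$ on every cube in its domain. Let $D(f)$ be the least number of paired queries with which a deterministic algorithm computes $f$ exactly outside a proper algebraic subset of $\R^{n\times n}$.

\begin{theorem}\label{thm:rational}
Every rational $f$ satisfies $Q(f)\le D(f)\le2Q(f)$. In fact, $D(f)\le2t$ whenever $q_t(f,\Omega)>0$ for a single cube $\Omega$ in its domain.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:jordan} gives $Q(f)\le D(f)$. Suppose $q_t(f,\Omega)>0$, and take the algorithm of Theorem~\ref{thm:local}, which is correct on an open set $O$. For $A\in O$, let $w_j(A)=(x_j,y_j)$ for $j\le t$, and let $w_{t+1}(A)=f(A)$. Let $Z_j$ be the complex Zariski closure of the graph
\[
 \{(A,w_1(A),\dots,w_j(A)):A\in O\}.
\]
Then $Z_0=\C^{n\times n}$, and every $Z_j$ has dimension $n^2$.

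Extend $\cP_j$ to complex arguments by the same polynomial formula. We claim that, for all $B\in\C^{n\times n}$,
\begin{equation}\label{eq:invariance}
 (A,w_1,\dots,w_j)\in Z_j\iff(A+\cP_{j-1}(B),w_1,\dots,w_j)\in Z_j .
\end{equation}
For a point of the graph and small real $B$, the perturbed input lies in $O$ and has the same first $j-1$ responses. The perturbed point is thus also on the graph. Now take a polynomial vanishing on $Z_j$, evaluate it at the perturbed point, and expand in $B$. Its coefficients vanish on the graph, hence on $Z_j$. This proves the forward implication, and replacing $B$ by $-B$ proves the other.

The projection $Z_j\to Z_{j-1}$ has dense image, which is constructible by Chevalley's theorem. The points that it misses therefore form a set of dimension less than $n^2$. Choose a proper algebraic set $\mathcal E\subset\C^{n\times n}$ containing their $A$-coordinates, for all $j$, and the zeros of the denominators of $f$.

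On a real input $A\notin\mathcal E$, proceed as follows. Having chosen and queried $w_1,\dots,w_{j-1}$ with $(A,w_1,\dots,w_{j-1})\in Z_{j-1}$, compute $\bar A=A-\cP_{j-1}(A)$ from the responses. Choose $w_j$ semialgebraically so that $(\bar A,w_1,\dots,w_j)\in Z_j$. By \eqref{eq:invariance} and the definition of $\mathcal E$, such a choice exists and keeps $(A,w_1,\dots,w_j)\in Z_j$. Each of the $t$ complex queries costs two real paired queries, for its real and imaginary parts. After clearing denominators, the identity $w_{t+1}=f(A)$ holds on $Z_{t+1}$, so the last choice is the answer.
\end{proof}

\section{Exact complexities}

Theorem~\ref{thm:local} reduces quantum lower bounds to linear algebra. Suppose a normalized deterministic algorithm computes $f$ on an open set containing $A$. Perturbations that do not change the responses cannot change the output, so
\begin{equation}\label{eq:const}
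 f(A+\tau\alpha\beta\T)=f(A)\qquad\text{for }\alpha\perp\cY_t,\ \beta\perp\cX_t,\text{ and small }\tau .
\end{equation}
To prove $q_t=0$, it suffices to show that for every such algorithm, \eqref{eq:const} fails for almost every $A$.

\subsection{Determinant and characteristic polynomial}

\begin{lemma}\label{lem:pivot}
For every normalized deterministic algorithm and almost every $A$, all the matrices $Y_j\T AX_j$ are invertible. In particular, if $x\in\cX_t$ and $Ax\perp\cY_t$, then $x=0$.
\end{lemma}

\begin{proof}
Let $A$ be Gaussian. The first $j-1$ responses determine every entry of $Y_j\T AX_j$ except $y_j\T Ax_j$, which is conditionally standard normal. The determinant is affine in this entry, with slope $\det(Y_{j-1}\T AX_{j-1})$. The claim follows by induction.
\end{proof}

\begin{theorem}\label{thm:char}
The determinant has complexity exactly $n$. For $1\le k\le n$, the vector of coefficients of $\tau,\dots,\tau^k$ in $\det(I-\tau A)$ has complexity exactly $\lceil kn/(k+1)\rceil$.
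\end{theorem}

\begin{proof}
For the determinant, $n$ queries suffice. Let $t<n$ and take a nonzero $\alpha\perp\cY_t$. At an invertible $A$, differentiating \eqref{eq:const} gives $\beta\T A^{-1}\alpha=0$ for all $\beta\perp\cX_t$. Thus $x=A^{-1}\alpha$ is a nonzero vector in $\cX_t$ with $Ax\perp\cY_t$. By Lemma~\ref{lem:pivot}, this fails almost everywhere.

By Newton's identities, the first $k$ coefficients determine $\tr A,\dots,\tr A^k$. Differentiating these traces in \eqref{eq:const} gives $\beta\T A^l\alpha=0$ for $0\le l<k$. With $U=\cY_t^\perp$, this says that $U,AU,\dots,A^{k-1}U$ all lie in $\cX_t$.

Suppose $\sum_{l<k}A^l\alpha_l=0$ with $\alpha_l\in U$. Then $x=\sum_{l\ge1}A^{l-1}\alpha_l$ lies in $\cX_t$, and $Ax=-\alpha_0\perp\cY_t$. For almost every $A$, Lemma~\ref{lem:pivot} gives $x=0$ and $\alpha_0=0$. Repeating this with the shorter relation $x=0$ shows that every $\alpha_l$ vanishes. Hence $U^k$ embeds in $\cX_t$, so $k(n-t)\le t$. This is the lower bound.

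For the upper bound, let $d=\lfloor n/(k+1)\rfloor$ and $t=n-d=\lceil kn/(k+1)\rceil$. Let $J$ consist of the first $d$ columns of the identity, and let $A'$ be the trailing $t\times t$ block of $A$. Use the $t$ products with $A\T$ to read the last $t$ rows, which contain $A'$. Meanwhile, use $kd\le t$ products with $A$ to compute $AJ,\dots,A^kJ$. Jacobi's complementary minor identity gives
\[
 \det(I-\tau A)=\frac{\det(I-\tau A')}{\det\bigl(I+\sum_{l\ge1}\tau^lJ\T A^lJ\bigr)}
\]
as formal power series. The coefficients through $\tau^k$ are polynomials in the responses, so Lemma~\ref{lem:jordan} applies.
\end{proof}

The value $\lceil n/2\rceil$ for the trace agrees with its complexity over $\mathbb F_2$ \cite[Theorem 4.4]{CHL21}.

\subsection{Inversion and least squares}

Along with the inverse, we consider the regularized least squares solution
\[
 x_*(A)=\operatorname*{arg\,min}_x\bigl(\|Ax\|^2+\|x-e_1\|^2\bigr)=(I+A\T A)^{-1}e_1 .
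\]

\begin{lemma}\label{lem:miss}
Fix a normalized deterministic algorithm with $t<n$. For almost every $A$, we have $A^{-1}e_1\notin\cX_t$, $(A\T)^{-1}e_1\notin\cY_t$, and $(x_*,Ax_*)\notin\cX_t\times\cY_t$.
\end{lemma}

\begin{proof}
Let $A$ be Gaussian and $1\le j\le t$. Condition on the first $j-1$ responses and on $y_j\T Ax_j$. This fixes $X_j$, $Y_j$, and $B=Y_j\T AX_j$. The projections of $Ax_j$ onto $\cY_j^\perp$ and of $A\T y_j$ onto $\cX_j^\perp$ remain standard Gaussian, in dimension $n-j\ge1$. Hence an equation $Ax=b$ has probability zero if $x\in\cX_j\setminus\cX_{j-1}$ and $b$ are fixed by the conditioning. The same holds for $A\T y=b$ with $y\in\cY_j\setminus\cY_{j-1}$.

If $A^{-1}e_1\in\cX_j$, then it equals the fixed vector $X_jB^{-1}Y_j\T e_1$, by Lemma~\ref{lem:pivot}. It therefore lies in $\cX_{j-1}$, except on an event of probability zero. The transpose is handled symmetrically.

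The pair $(x,y)=(x_*,Ax_*)$ solves $Ax=y$ and $A\T y=e_1-x$. If it lies in $\cX_j\times\cY_j$, then projecting these equations gives $x=X_j(I+B\T B)^{-1}X_j\T e_1$ and $y=Y_jBX_j\T x$. Both vectors are fixed, so the pair lies in $\cX_{j-1}\times\cY_{j-1}$, again up to a null event. In all three cases, descending to $j=0$ would put a nonzero vector in the zero subspace.
\end{proof}

\begin{theorem}\label{thm:inv}
Both $(A^{-1})_{11}$ and $x_*(A)$ have complexity exactly $n$.
\end{theorem}

\begin{proof}
Only the lower bounds need proof, so let $t<n$. For the inverse, the derivative in \eqref{eq:const} is $-(e_1\T A^{-1}\alpha)(\beta\T A^{-1}e_1)$. By Lemma~\ref{lem:miss}, we can almost always choose $\alpha$ and $\beta$ to make it nonzero.

For $x_*$, condition \eqref{eq:const} says that $(A+\tau E)\T(A+\tau E)x_*$ is independent of $\tau$, where $E=\alpha\beta\T$. The quadratic term gives $Ex_*=0$, and then the linear term gives $E\T Ax_*=0$. Thus $(x_*,Ax_*)\in\cX_t\times\cY_t$, which Lemma~\ref{lem:miss} excludes.
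\end{proof}

\section{A limit of the witness method}

We finish by showing that the hardness of $x_*$ is invisible to dual witnesses. Let $\mathcal D$ be a decision problem with a promise, extended to a $\{0,1\}$-valued Borel function on all matrices. A rank-$2t$ \emph{dual witness} \cite[Definition 3.2]{Chi26} is a finite complex measure $\xi=\xi_0+\xi_1$, with $\xi_0\ne0$ supported on the promise, whose Fourier transform vanishes on matrices of rank at most $2t$. By \cite[Lemma 3.3]{Chi26}, it certifies that every $t$-query algorithm has worst-case failure probability at least
\begin{equation}\label{eq:cert}
 \Bigl(\Bigl|\int\mathcal D\,d\xi\Bigr|-\|\xi_1\|_1\Bigr)\Big/\|\xi_0\|_1 .
\end{equation}

A \emph{least squares test} is specified by disjoint closed sets $C_0,C_1\subset\R^n$. The promise is that $\|A\|_F\le1/2$ and $x_*(A)\in C_0\cup C_1$. The answer $\mathcal D(A)$ is the index of the set containing $x_*(A)$.

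\begin{lemma}\label{lem:ranktwo}
For every least squares test, some $p\colon\R^{n\times n}\to[0,1]$ is within $1/4$ of $\mathcal D$ on the promise and is the Fourier transform of a finite complex measure on matrices of rank at most $2$. Consequently, \eqref{eq:cert} is at most $e^{-t/8}$ for every rank-$2t$ dual witness with $t\ge1$.
\end{lemma}

\begin{proof}
The map $L_A(x,y)=(x+A\T y,\ y-Ax)$ is the identity plus a skew-symmetric map, so $\|L_A^{-1}\|\le1$. Also,
\[
 L_A^{-1}(e_1,0)=(x_*,Ax_*),\qquad 1\le\det L_A=\det(I+A\T A)\le e^{\|A\|_F^2}.
\]
Choose a continuous, compactly supported $h\colon\R^{2n}\to[0,1]$ with $h(x,y)=l$ whenever $x\in C_l$ and $\|(x,y)\|\le1$. Let $\zeta$ be a centered Gaussian vector in $\R^{2n}$ with covariance $\eta^2I$ and density $\rho$. Set
\[
 p(A)=\iint h(x,y)\,\rho\bigl(L_A(x,y)-(e_1,0)\bigr)\,dx\,dy
 =\frac{\E\,h\bigl((x_*,Ax_*)+L_A^{-1}\zeta\bigr)}{\det L_A}.
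\]
The second expression lies in $[0,1]$ for every $A$. As $\eta\to0$, it tends uniformly to $h(x_*,Ax_*)/\det L_A$. Since $1-e^{-1/4}<1/4$, a small $\eta$ gives the required approximation.

In the first expression, write $\rho$ as a Fourier integral over frequencies $(\alpha,\beta)$. The resulting integral converges absolutely, and $A$ enters it only through
\[
 \exp\bigl(2\pi i\ip{A}{y\alpha\T-\beta x\T}\bigr).
\]
These frequency matrices have rank at most $2$.

Let $p_t(A)$ be the probability that more than half of $t$ independent coins of bias $p(A)$ show heads. It lies in $[0,1]$, and by Hoeffding's inequality it is within $e^{-t/8}$ of $\mathcal D$ on the promise. As a polynomial of degree at most $t$ in $p$, it is the Fourier transform of a finite measure on matrices of rank at most $2t$. Thus $\int p_t\,d\xi=0$ by Fubini's theorem, and $|\int\mathcal D\,d\xi|\le e^{-t/8}\|\xi_0\|_1+\|\xi_1\|_1$.
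\end{proof}

The bound $e^{-t/8}$ is what majority voting guarantees for a one-query algorithm with error $1/4$. So even after error reduction, witnesses cannot distinguish a least squares test from a one-query problem.

\begin{theorem}\label{thm:sep}
For every $n$, some least squares test has bounded-error quantum query complexity at least $n/2$, although no rank-$2t$ dual witness for it certifies a failure probability above $e^{-t/8}$.
\end{theorem}

\begin{proof}
The statement about witnesses is Lemma~\ref{lem:ranktwo}. For the lower bound, we adapt the quantum Goldreich--Levin argument of Adcock and Cleve \cite{AC02}.

For $\nu\in\mathbb Z^n$, let $\vartheta_\nu=\frac\pi2\ip\nu{x_*}$. Consider the test that accepts when $\cos\vartheta_\nu\ge1/10$ and rejects when $\cos\vartheta_\nu\le-1/10$. Suppose that each of these tests has a $t$-query algorithm with error at most $1/3$. Let $b_\nu\in[-1,1]$ be its acceptance probability minus its rejection probability. If $\|A\|_F\le1/2$, then whether or not $|\cos\vartheta_\nu|\ge1/10$,
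\[
 b_\nu\cos\vartheta_\nu\ge\tfrac13\cos^2\vartheta_\nu-\tfrac{31}{300}.
\]
Let $\nu$ be uniform in $\{0,\dots,M-1\}^n$. The first coordinate of $x_*$ lies in $[4/5,1]$, so summing a geometric series gives $\E\cos^2\vartheta_\nu=1/2+O(1/M)$. Hence $\E[b_\nu\cos\vartheta_\nu]\ge1/20$ for large $M$, uniformly in $A$.

Prepare the uniform superposition over $\nu$. Controlled on $\nu$, run its algorithm, apply a sign $-1$ on rejection, and run the algorithm backward. This uses $2t$ queries. The amplitude of $\ket\nu\ket0$ is $M^{-n/2}b_\nu$, so the state has overlap at least $1/20$ in modulus with $M^{-n/2}\sum_\nu e^{i\vartheta_\nu}\ket\nu\ket0$.

On the latter state, a Fourier measurement estimates $x_*/4$ to any fixed accuracy, with probability tending to $1$ as $M\to\infty$. On the actual state, it therefore succeeds with probability at least $(1/20-o(1))^2$. Thus $q_{2t}(x_*,\Omega)\ge1/400$ for every cube $\Omega$ inside $\{\|A\|_F\le1/2\}$. Theorem~\ref{thm:inv} gives $2t\ge n$.
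\end{proof}

\section*{AI statement}

This paper was written by Claude, an AI system. Its proofs have not been independently checked.

\end{document}
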